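\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\bP}{\overline\Phi}
\begin{document}

\title{\textbf{Minimax tests when only the mean and the covariance matrix are known: an exact solution for close hypotheses and a sharp Gaussian comparison}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Felipe et al. (2023) proposed Rao-type tests, calibrated by Gaussian computations, for models that specify only a mean vector and a covariance matrix. We study which error probabilities can be guaranteed for every distribution in such a model. For two mean-covariance hypotheses in any dimension, with squared Mahalanobis distances at most $4/(2n-1)$, we obtain the exact minimax power from $n$ observations at every level, together with an optimal test. The test remains valid under martingale dependence, and in that model the threshold cannot be raised for $n\ge2$. For hypotheses at any distance, a single pair of discrete distributions is least favourable up to a factor $2$, for all sample sizes and levels. With equal covariance matrices, the best factor for this pair tends to
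\[
K_*=\max_{z\ge0}\frac{e^{-z^2}}{2\{1-\Phi(z)\}}=1.272\ldots
\]
as the distance tends to zero. Thus, against a given contiguous alternative, both error probabilities of the Gaussian Neyman--Pearson test for the mean can be guaranteed asymptotically up to the factor $K_*$, and no smaller universal factor is possible. We apply the results to smooth restrictions on the parameter.
\end{abstract}

\section{Introduction}

Consider a random sample $Y_1,\dots,Y_n$ in $\mathbb R^m$ about which we know only that
\begin{equation}\label{model}
E_\theta[Y]=\mu(\theta),\qquad \operatorname{Cov}_\theta[Y]=\Sigma(\theta),\qquad \theta\in\Theta\subset\mathbb R^d .
\end{equation}
Zhang (2019) estimated $\theta$ in this model by maximizing a normal likelihood. Castilla and Zografos (2022) replaced the likelihood by the density power divergence with tuning parameter $\tau$. Felipe et al. (2023) added restrictions $g(\theta)=0$ and proposed Rao-type tests, with a chi-square limit under the null hypothesis and a noncentral one under contiguous alternatives.

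The expectations behind those limits are taken under a normal law, and for $\tau>0$ they are not determined by (\ref{model}). For instance, in the location model with unit variance, let $Y-\theta$ equal $2$ with probability $1/5$ and $-1/2$ otherwise. The mean of the score is proportional to $e^{-2\tau}-e^{-\tau/8}\ne0$, so a true null hypothesis is rejected with probability tending to one. The question behind that work therefore remains: what level and power can be guaranteed by (\ref{model}) alone, and how far are they from the Gaussian ones?

The basic case is that of two hypotheses
\begin{equation}\label{hyp}
H_j:\quad E[Y]=\mu_j,\quad \operatorname{Cov}[Y]=\Sigma_j,\qquad j=0,1 .
\end{equation}
Throughout, $\mu_0\ne\mu_1$ and the matrices $\Sigma_j$ are positive definite. We put
\[
\delta_j^2=(\mu_1-\mu_0)^T\Sigma_j^{-1}(\mu_1-\mu_0),\qquad
c_j(y)=1+(y-\mu_j)^T\Sigma_j^{-1}(y-\mu_j),
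\]
and write $\delta$ for the common distance when $\Sigma_0=\Sigma_1$. The standard normal density, distribution function and upper tail are $\varphi$, $\Phi$ and $\bP$, and $\bP(z_\alpha)=\alpha$.

The exact theory of Huber and Strassen (1973) concerns classes generated by capacities, and does not cover (\ref{hyp}). For one observation the problem goes back to Chernoff (1971); see also Lanckriet et al. (2002) and Magesh et al. (2023). For $n$ observations, the results known to us concern error exponents and exponential bounds. Pandit et al. (2004) studied exponents for moment classes. Catoni (2012) and Lee and Valiant (2022) obtained sub-Gaussian bounds for a scalar mean, and Degenne and Mathieu (2024) gave lower bounds. For equal variances, the estimator of van Parys and Zwart (2026) yields a test with both errors at most $(1+\delta^2/4)^{-n/2}$, and this exponent is optimal. When $\delta=\Delta/\sqrt n$, however, the bound tends to $e^{-\Delta^2/8}$. This exceeds $1/2$ for $\Delta<2.35$, and its ratio to the Gaussian error $\bP(\Delta/2)$ is unbounded. Ramdas and Martinez-Taboada (2026) recover Gaussian quantiles at each fixed distribution, given a bound on a moment of order above two.

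We prove three main results.
\begin{enumerate}
\item If $\delta_0^2,\delta_1^2\le4/(2n-1)$, the smallest type II error that can be guaranteed at level $\alpha\in(0,1)$ is exactly
\begin{equation}\label{formula}
\max_{y\in\mathbb R^m}\frac{1-\alpha\,c_0(y)^n}{c_1(y)^n}
\end{equation}
(Theorem \ref{exact}).
\item For any two hypotheses (\ref{hyp}), one pair of distributions on at most $m+1$ points determines the minimax errors within a factor $2$, for all sample sizes and levels (Theorem \ref{pair}).
\item If $\Sigma_0=\Sigma_1$, the best such factor tends to $K_*=1.272\ldots$ as $\delta\to0$ (Theorem \ref{sharp}). For contiguous hypotheses the pair is asymptotically Gaussian, so $K_*$ is the exact worst-case cost of dropping normality.
\end{enumerate}
The tests in these three results only need (\ref{hyp}) to hold conditionally on the past.

Several ingredients are known. The extremal atoms and the squared affine functions of Section 2 come from the theory of Chebyshev inequalities (Marshall and Olkin, 1960). For $m=1$, the pair of Section 3 is the one with which Nishiyama (2020) minimized the Hellinger distance. Its construction by simultaneous diagonalization follows an idea of Matsumoto (2013), used for moment matrices by Bach (2022). The invariance of the second moments of multilinear polynomials is standard (Mossel et al., 2010), and the factor $2$ is of the same kind as in Cover and Hart (1967). The main new device is the recursion in Definition \ref{test}.

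Section 2 contains the exact solution. Section 3 treats arbitrary distances and the comparison with the Gaussian model. Restricted parameters, and the Poisson and exponential moment models, are considered in Section 4. Numerical values are given in Section 5 and conclusions in Section 6. Three proofs are deferred to the Appendix.

\section{Minimax tests for two mean-covariance hypotheses}

Let $\cP_j$ be the class of all distributions satisfying $H_j$. A test is a measurable function $\phi$ of the sample, with values in $[0,1]$, giving the probability of rejecting $H_0$.

\begin{definition}
The region $\cR_n$ consists of the pairs $(\alpha,\beta)\in[0,\infty)^2$ for which some test has $E\phi\le\alpha$ for every i.i.d.\ sample from a member of $\cP_0$, and $E(1-\phi)\le\beta$ for every i.i.d.\ sample from a member of $\cP_1$.

In the \emph{conditional model}, $H_j$ only requires that the law of each $Y_i$ given $Y_1,\dots,Y_{i-1}$ belongs almost surely to $\cP_j$. The corresponding region is $\cR_n^c\subset\cR_n$.
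\end{definition}

\begin{remark}\label{closure}
If $P$ has mean $\mu_j$ and covariance matrix $V\preceq\Sigma_j$, then
\[
(1-\varepsilon)P+\varepsilon\,\mathcal N\big(\mu_j,V+(\Sigma_j-V)/\varepsilon\big)\in\cP_j .
\]
Letting $\varepsilon\to0$ shows that an error bound over $\cP_j$ also holds for samples from $P$.
\end{remark}

For $b,y\in\mathbb R^m$ define
\[
a_j(b)=\frac1{c_j(b)},\qquad w_j(b)=\frac{\Sigma_j^{-1}(b-\mu_j)}{c_j(b)}=\tfrac12\nabla\log c_j(b),
\]
\[
\ell_j(b,y)=1+w_j(b)^T(y-b)=\frac{1+(b-\mu_j)^T\Sigma_j^{-1}(y-\mu_j)}{c_j(b)} .
\]
The last expression shows that, under every member of $\cP_j$,
\begin{equation}\label{second}
E\,\ell_j(b,Y)^2=a_j(b).
\end{equation}

We begin with a lower bound.

\begin{proposition}\label{atoms}
(a) Let $b\ne y$. For small $\varepsilon\ge0$ there is a number
\[
\pi_j(\varepsilon)=a_j(b)-\varepsilon\,\ell_j(b,y)^2+O(\varepsilon^2)
\]
such that, whenever $0\le\pi<\pi_j(\varepsilon)$, some member of $\cP_j$ has mass $\pi$ at $b$ and mass $\varepsilon$ at $y$.

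(b) Every $(\alpha,\beta)\in\cR_n$ satisfies
\begin{equation}\label{necessary}
\alpha\,c_0(b)^n+\beta\,c_1(b)^n\ge1\qquad\text{for all }b\in\mathbb R^m .
\end{equation}
\end{proposition}

\begin{proof}
Put $v_y=(1,y^T)^T$ and $M=E[v_Yv_Y^T]$ under $H_j$. Then $v_b^TM^{-1}v_y=c_j(b)\ell_j(b,y)$. For $\varepsilon<a_j(y)$, the matrix $M-\varepsilon v_yv_y^T-\pi v_bv_b^T$ is positive definite when $\pi<\pi_j(\varepsilon)$, where
\[
\frac1{\pi_j(\varepsilon)}=v_b^T(M-\varepsilon v_yv_y^T)^{-1}v_b
=c_j(b)+\frac{\varepsilon\,c_j(b)^2\ell_j(b,y)^2}{1-\varepsilon c_j(y)} .
\]
It is then $1-\varepsilon-\pi$ times the moment matrix of a normal law. Mixing this law with the two atoms proves (a).

Taking $\varepsilon=0$ and $\pi\uparrow a_j(b)$ gives
\[
\alpha\ge a_0(b)^n\phi(b,\dots,b),\qquad \beta\ge a_1(b)^n\{1-\phi(b,\dots,b)\},
\]
and (b) follows.
\end{proof}

All our tests come from the following construction.

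\begin{definition}\label{test}
Fix $0\le k\le n$, a real statistic $F=F(Y_1,\dots,Y_{n-k})$, and $\lambda_0,\lambda_1>0$. Start from $W_{0,n-k}=|F|$ and $W_{1,n-k}=|1-F|$. For $i=n-k+1,\dots,n$, let $b_i$ be the lexicographically smallest minimizer of
\[
W_{0,i-1}\log c_0(b)+W_{1,i-1}\log c_1(b),
\]
and put $W_{j,i}=W_{j,i-1}\,|\ell_j(b_i,Y_i)|$. The test is
\[
\phi=\frac{Z_0}{Z_0+Z_1},\qquad Z_j=\frac{W_{j,n}^2}{\lambda_j}\prod_{i=n-k+1}^n c_j(b_i).
\]
\end{definition}

\begin{proposition}\label{construction}
Suppose that
\begin{equation}\label{budget}
\lambda_0a_0(y)^k+\lambda_1a_1(y)^k\le1\qquad\text{for all }y\in\mathbb R^m .
\end{equation}
Then, in the conditional model, $E\phi\le EF^2/\lambda_0$ under $H_0$, and $E(1-\phi)\le E(1-F)^2/\lambda_1$ under $H_1$.
\end{proposition}

\begin{proof}
We first show that $W_{0,i}+W_{1,i}\ge1$ at every step. This is true for $i=n-k$. If it holds at $i-1$, the function minimized by $b_i$ is coercive, so $b_i$ exists, and $\sum_jW_{j,i-1}w_j(b_i)=0$. Hence, whatever the value of $Y_i$,
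\[
\sum_jW_{j,i}\ \ge\ \sum_jW_{j,i-1}\ell_j(b_i,Y_i)=\sum_jW_{j,i-1}\ge1 .
\]
Put $A_j=\lambda_j\prod_ia_j(b_i)$. For $k\ge1$, the arithmetic-geometric mean inequality and (\ref{budget}) give
\[
A_0+A_1\le\frac1k\sum_i\big\{\lambda_0a_0(b_i)^k+\lambda_1a_1(b_i)^k\big\}\le1 .
\]
For $k=0$, the bound $A_0+A_1\le1$ is (\ref{budget}) itself. By the Cauchy--Schwarz inequality,
\[
Z_0+Z_1=\frac{W_{0,n}^2}{A_0}+\frac{W_{1,n}^2}{A_1}\ge\frac{(W_{0,n}+W_{1,n})^2}{A_0+A_1}\ge1 .
\]
Thus $\phi\le Z_0$ and $1-\phi\le Z_1$.

Finally, $b_i$ depends only on $Y_1,\dots,Y_{i-1}$. By (\ref{second}), each factor $c_j(b_i)\ell_j(b_i,Y_i)^2$ has conditional mean one under $H_j$. Therefore $EZ_j=EW_{j,n-k}^2/\lambda_j$ under $H_j$.
\end{proof}

The next theorem decides, for any sample size and any distance, which points of the lower bound are attained in the conditional model.

\begin{theorem}\label{criterion}
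Let $\alpha,\beta>0$, and suppose that the minimum of $\alpha c_0^n+\beta c_1^n$ equals $1$ and is attained at $b$. Put $p_0=\alpha c_0(b)^n$ and $p_1=\beta c_1(b)^n$. Then $(\alpha,\beta)\in\cR_n^c$ if and only if
\begin{equation}\label{mode}
p_0\left(\frac{c_0(b)}{c_0(y)}\right)^{n-1}+p_1\left(\frac{c_1(b)}{c_1(y)}\right)^{n-1}\le1\qquad\text{for all }y\in\mathbb R^m .
\end{equation}
In that case the pair is attained by the test of Definition \ref{test} with
\[
k=n-1,\qquad F=p_0\ell_0(b,Y_1),\qquad \lambda_j=p_jc_j(b)^{n-1}.
\]
\end{theorem}

\begin{proof}
We have $p_0+p_1=1$, and the gradient condition at $b$ is
\begin{equation}\label{stationary}
p_0w_0(b)+p_1w_1(b)=0 .
\end{equation}
Hence $p_0\ell_0(b,y)+p_1\ell_1(b,y)=1$ for every $y$. Also $w_0(b)\ne0$, since otherwise $\mu_0=b=\mu_1$.

Assume (\ref{mode}), which is (\ref{budget}) for the stated $k$ and $\lambda_j$. Since $1-F=p_1\ell_1(b,Y_1)$, Proposition \ref{construction} and (\ref{second}) bound the two errors by $p_j^2a_j(b)/\lambda_j=p_ja_j(b)^n$. These numbers are $\alpha$ and $\beta$.

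Conversely, let $\phi$ attain $(\alpha,\beta)$ in the conditional model. We may assume $n\ge2$, because (\ref{mode}) is trivial for $n=1$. Let $U_0(y)$ and $U_1(y)$ be the worst-case errors of the test $\phi(y,\cdot)$ based on $n-1$ i.i.d.\ observations. By Proposition \ref{atoms}(b),
\begin{equation}\label{cont}
U_0(y)c_0(y')^{n-1}+U_1(y)c_1(y')^{n-1}\ge1\qquad\text{for all }y,y' .
\end{equation}
In the conditional model, the common law of $Y_2,\dots,Y_n$ may be chosen separately for $Y_1=b$ and for $Y_1=y\ne b$. Proposition \ref{atoms}(a) therefore gives
\[
\pi_0(\varepsilon)U_0(b)+\varepsilon U_0(y)\le\alpha,\qquad
\pi_1(\varepsilon)U_1(b)+\varepsilon U_1(y)\le\beta .
\]
At $\varepsilon=0$ these read $U_0(b)\le\alpha c_0(b)$ and $U_1(b)\le\beta c_1(b)$. Both are equalities, by (\ref{cont}) with $y=y'=b$. Comparing the terms of order $\varepsilon$ now yields $U_j(y)\le U_j(b)\ell_j(b,y)^2$.

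Fix $y'$ and put $r_j=\{c_j(b)/c_j(y')\}^{n-1}$. Then (\ref{cont}) implies
\[
\sum_jp_j\,\ell_j(b,y)^2/r_j\ge1\qquad\text{for all }y .
\]
As $y$ varies, $(\ell_0,\ell_1)$ covers the line $p_0\ell_0+p_1\ell_1=1$. Choosing $\ell_j=r_j/(p_0r_0+p_1r_1)$ gives $p_0r_0+p_1r_1\le1$, which is (\ref{mode}).
\end{proof}

Condition (\ref{mode}) says that a stationary point of a mixture of two Student-type kernels is a global mode. This always happens when the centres are close.

\begin{proposition}\label{unimodal}
Let $\delta_0^2,\delta_1^2\le4/(2n-1)$. If $p_0,p_1>0$, $p_0+p_1=1$ and $b$ satisfies (\ref{stationary}), then (\ref{mode}) holds.
\end{proposition}

\begin{proof}
This is shown in Appendix A.
\end{proof}

\begin{theorem}\label{exact}
If $\delta_0^2,\delta_1^2\le4/(2n-1)$, then
\[
\cR_n=\cR_n^c=\big\{(\alpha,\beta)\in[0,\infty)^2:\ \alpha c_0(b)^n+\beta c_1(b)^n\ge1\text{ for all }b\big\}.
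\]
Hence the minimax type II error at level $\alpha\in(0,1)$ is (\ref{formula}). If also $\Sigma_0=\Sigma_1$, the minimax value of the larger of the two errors is
\[
\tfrac12\,(1+\delta^2/4)^{-n}.
\]
If $\Sigma_0=\Sigma_1$, $n\ge2$ and $\delta^2>4/(2n-1)$, this last value is not attainable in the conditional model.
\end{theorem}

\begin{proof}
By Proposition \ref{atoms}(b), it suffices to show that a pair satisfying (\ref{necessary}) belongs to $\cR_n^c$. If one coordinate is zero, the other is at least one, and a constant test will do. Otherwise, scale the pair down until the minimum in (\ref{necessary}) equals one, and apply Proposition \ref{unimodal} and Theorem \ref{criterion}.

For $\Sigma_0=\Sigma_1$ and $\alpha=\beta$, convexity and symmetry place the minimum at $b=(\mu_0+\mu_1)/2$. This gives the stated value. The second derivative of $(1+t^2)^{-(n-1)}$ at $t=\delta/2$ has the sign of $(2n-1)\delta^2/4-1$. When it is positive, the left side of (\ref{mode}) has a strict local minimum at $b$ along the segment joining the means, and so (\ref{mode}) fails.
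\end{proof}

\section{Least favourable pairs and comparison with the Gaussian model}

We now drop the restriction on the distances. On the space of affine functions of $y$, each hypothesis determines an inner product $\langle f,h\rangle_j=E[f(Y)h(Y)]$. Choose a basis $\psi_0,\dots,\psi_m$ that is orthogonal for both. After rescaling,
\[
1=\sum_{r\in S}\psi_r
\]
for some $S\subset\{0,\dots,m\}$. The numbers $q_j(r)=\langle\psi_r,\psi_r\rangle_j=\langle\psi_r,1\rangle_j$, $r\in S$, are positive and sum to one.

For $r\in S$, the linear functional that extracts the coefficient of $\psi_r$ sends $1$ to $1$. It is therefore evaluation at some point $y_r$. Put
\[
Q_j\{y_r\}=q_j(r),\qquad r\in S .
\]
Expanding an affine $f$ in the basis gives $\int f\,dQ_j=\langle f,1\rangle_j$ and $\int f^2dQ_j\le\langle f,f\rangle_j$. Thus $Q_j$ has mean $\mu_j$ and covariance matrix at most $\Sigma_j$.

Let $\cQ_n\subset[0,\infty)^2$ be the set of pairs that bound the errors of some test of $Q_0^n$ against $Q_1^n$. It is given by the ordinary Neyman--Pearson lemma.

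\begin{theorem}\label{pair}
For any hypotheses (\ref{hyp}) and any $0\le k\le n$,
\[
\kappa_k\,\cQ_n\subset\cR_n^c\subset\cR_n\subset\cQ_n,\qquad
\kappa_k=\frac{\max_y\{a_0(y)^k+a_1(y)^k\}}{\min_{(\alpha,\beta)\in\cQ_k}(\sqrt\alpha+\sqrt\beta)^2}.
\]
In particular, $\kappa_0=2$, so $2\cQ_n\subset\cR_n^c$ for every $n$.
\end{theorem}

\begin{proof}
The last inclusion follows from Remark \ref{closure}. For the first, write $\kappa_k=C/\rho$, with $C$ the numerator and $\rho$ the denominator. Here $\rho>0$, because $Q_0$ and $Q_1$ have the same support.

Take a test of $Q_0^n$ against $Q_1^n$ with errors at most $(\alpha,\beta)$. Let $\alpha(r),\beta(r)$ be its conditional errors given the labels $r\in S^{n-k}$ of the first $n-k$ observations. This pair belongs to $\cQ_k$. Hence
\[
f(r)=\frac{\sqrt{\alpha(r)}}{\sqrt{\alpha(r)}+\sqrt{\beta(r)}}
\quad\text{satisfies}\quad
f(r)^2\le\frac{\alpha(r)}\rho,\qquad \{1-f(r)\}^2\le\frac{\beta(r)}\rho .
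\]
Extend $f$ to arbitrary data by
\begin{equation}\label{extension}
F=\sum_{r\in S^{n-k}}f(r)\prod_{i=1}^{n-k}\psi_{r_i}(Y_i).
\end{equation}
The extension of $1-f$ is $1-F$. By successive conditioning, the products in (\ref{extension}) are orthogonal under $H_j$ in the conditional model, with squared norms $\prod_iq_j(r_i)$. Therefore $EF^2\le\alpha/\rho$ under $H_0$ and $E(1-F)^2\le\beta/\rho$ under $H_1$. Proposition \ref{construction} with $\lambda_0=\lambda_1=1/C$ gives the inclusion.

For $k=0$ we have $C=2$ and $\cQ_0=\{\alpha+\beta\ge1\}$, so $\rho=1$.
\end{proof}

For the rest of this section let $\Sigma_0=\Sigma_1=\Sigma$. The variable
\[
X=\delta^{-1}(\mu_1-\mu_0)^T\Sigma^{-1}\{Y-(\mu_0+\mu_1)/2\}
\]
has variance one and mean $\mp\delta/2$. We take the basis formed by the two functions $\{1\pm X/(1+\delta^2/4)^{1/2}\}/2$ and by $m-1$ centred coordinates uncorrelated with $X$ and with each other. Then $Q_0$ and $Q_1$ are two-point laws, with success probabilities
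\[
\frac{1-\vartheta}2\quad\text{and}\quad\frac{1+\vartheta}2,\qquad \vartheta=\frac{\delta}{\sqrt{4+\delta^2}} .
\]

Let $\cG_\Delta$ be the region of error bounds for testing $\mathcal N(0,1)$ against $\mathcal N(\Delta,1)$. If $\delta\to0$ and $n\delta^2\to\Delta^2<\infty$, the log-likelihood ratio of $Q_1^n$ to $Q_0^n$ tends in law to $\mathcal N(\mp\Delta^2/2,\Delta^2)$. By the Neyman--Pearson lemma,
\begin{equation}\label{limit}
\cQ_n\longrightarrow\cG_\Delta .
\end{equation}
This means that limits of points of $\cQ_n$ lie in $\cG_\Delta$, and that every point of $\cG_\Delta$ is such a limit. We need two properties of the Gaussian region.

\begin{proposition}\label{normal}
(a) For $0\le z\le1/\sqrt2$, the function
\[
B_z(w)=\min_{(\alpha,\beta)\in\cG_{2z}}\big\{\alpha e^{(z+w)^2}+\beta e^{(z-w)^2}\big\}
\]
is even and nondecreasing in $|w|$, and $B_z(0)=2e^{z^2}\bP(z)$.

(b) For $z>0$, $\ \min_{(\alpha,\beta)\in\cG_{2z}}(\sqrt\alpha+\sqrt\beta)^2=\min\{1,4\bP(z)\}$.
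\end{proposition}

\begin{proof}
This is shown in Appendix B.
\end{proof}

The maximum defining $K_*=\max_{z\ge0}e^{-z^2}/\{2\bP(z)\}$ is attained at the root $z_*=0.612\ldots$ of $\varphi(z)=2z\bP(z)$.

\begin{theorem}\label{sharp}
Let $\Sigma_0=\Sigma_1$. Let $K(\delta)$ be the infimum of the numbers $K$ such that $K\cQ_n\subset\cR_n$ for all $n\ge1$, and define $K^c(\delta)$ in the same way from $\cR_n^c$. Then
\[
1+\vartheta\le K(\delta)\le K^c(\delta)\le2,
\]
and, uniformly in the dimension,
\[
\lim_{\delta\to0}K(\delta)=\lim_{\delta\to0}K^c(\delta)=K_* .
\]
\end{theorem}

\begin{proof}
The bound $2$ is in Theorem \ref{pair}. If $K\cQ_n\subset\cR_n$ and $(\alpha,\beta)\in\cQ_n$, then (\ref{necessary}) at the midpoint of the means gives
\[
K(\alpha+\beta)(1+\delta^2/4)^n\ge1 .
\]
For $n=1$ we may take $\alpha+\beta=1-\vartheta$. Since $1+\delta^2/4=(1-\vartheta^2)^{-1}$, this gives $K\ge1+\vartheta$. If instead $\delta\to0$ and $n\delta^2\to4z_*^2$, we may take $\alpha+\beta\to2\bP(z_*)$ by (\ref{limit}). Hence $\liminf K(\delta)\ge K_*$.

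Now fix $K>K_*$ and put $k=\lfloor2/\delta^2\rfloor$. We show that $K\cQ_n\subset\cR_n^c$ for all $n$ when $\delta$ is small. Projection onto the segment joining the means, in the Mahalanobis metric, increases neither $c_0$ nor $c_1$. So only points of this segment need to be considered, and the dimension plays no role.

\emph{Sample sizes $n\le k$.} Here Theorem \ref{exact} applies. If the inclusion failed along a sequence $\delta\to0$, there would be $n\le k$, $(\alpha,\beta)\in\cQ_n$ and $t\in[0,\delta]$ with
\[
K\big[\alpha(1+t^2)^n+\beta\{1+(\delta-t)^2\}^n\big]<1 .
\]
Pass to a subsequence along which $\alpha$ and $\beta$ converge, $\sqrt n\,\delta\to2z\le\sqrt2$, and $\sqrt n\,t\to z+w$. By (\ref{limit}), $KB_z(w)\le1$. This is impossible, because Proposition \ref{normal}(a) gives $B_z(w)\ge2e^{z^2}\bP(z)\ge1/K_*$.

\emph{Sample sizes $n>k$.} We use Theorem \ref{pair}, whose factor $\kappa_k$ does not depend on $n$. Since $k\delta^2\to2$ and $\cosh(\sqrt2\,w)\le e^{w^2}$, its numerator tends to
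\[
\max_{|w|\le1/\sqrt2}\,2e^{-1/2-w^2}\cosh(\sqrt2\,w)=2e^{-1/2}.
\]
By (\ref{limit}), Proposition \ref{normal}(b) and $\bP(1/\sqrt2)=0.2397\ldots<1/4$, the lower limit of its denominator is at least $4\bP(1/\sqrt2)$. Therefore
\begin{equation}\label{kappa}
\limsup_{\delta\to0}\kappa_k\le\frac{e^{-1/2}}{2\bP(1/\sqrt2)}\le K_*<K ,
\end{equation}
which completes the proof.
\end{proof}

Since $\vartheta\to1$ as $\delta\to\infty$, the constant $2$ in Theorem \ref{pair} is also sharp. The loss $K_*$ occurs at a weak signal. In the conditional model, a loss of comparable size persists for all stronger contiguous signals.

\begin{theorem}\label{persist}
Let $\Sigma_0=\Sigma_1$ and $\delta=\Delta/\sqrt n$, with $\Delta>\sqrt2$ fixed. Put $\varepsilon_n=\inf\{\varepsilon:(\varepsilon,\varepsilon)\in\cR_n^c\}$. Then
\[
1.138\le\liminf_{n\to\infty}\frac{\varepsilon_n}{\bP(\Delta/2)}\le\limsup_{n\to\infty}\frac{\varepsilon_n}{\bP(\Delta/2)}\le1.265 .
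\]
\end{theorem}

\begin{proof}
This is shown in Appendix C.
\end{proof}

\section{Minimax tests for restricted parameters}

We return to i.i.d.\ observations from the model (\ref{model}). Let $g:\mathbb R^d\to\mathbb R^r$ vanish at an interior point $\theta_0$ of $\Theta$. We assume that, near $\theta_0$, the functions $\mu$ and $g$ are twice continuously differentiable and $\Sigma$ is continuous and positive definite. We also assume that $D=\partial\mu/\partial\theta^T$ and $G=\partial g^T/\partial\theta$, evaluated at $\theta_0$, have ranks $d$ and $r$.

For a given nonzero $l\in\mathbb R^r$, consider
\begin{equation}\label{restricted}
H_0:\ g(\theta)=0\quad\text{against}\quad H_{1,n}:\ g(\theta)=n^{-1/2}l,
\qquad \|\theta-\theta_0\|\le n^{-1/3}.
\end{equation}
The choice $g(\theta)=\theta-\theta_0$ gives the contiguous alternatives of Felipe et al. (2023). Let $\beta_n(\alpha)$ be the infimum of the worst-case type II error among tests of level $\alpha$. Both errors are maximized over $\theta$ and over all distributions satisfying (\ref{model}). Put
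\[
J=D^T\Sigma(\theta_0)^{-1}D,\qquad \Delta^2=l^T(G^TJ^{-1}G)^{-1}l,
\]
\[
\beta_*(\alpha,\Delta)=\max_{0\le u\le\Delta}(1-\alpha e^{u^2})\,e^{-(\Delta-u)^2}.
\]

\begin{theorem}\label{local}
Under these assumptions, for every $\alpha\in(0,1)$,
\begin{align}
\liminf_{n\to\infty}\beta_n(\alpha)&\ge\max\{\beta_*(\alpha,\Delta),\ \Phi(z_\alpha-\Delta)\},\label{low}\\
\limsup_{n\to\infty}\beta_n(\alpha)&\le K_*\,\Phi(z_{\alpha/K_*}-\Delta).\label{up}
\end{align}
If $\Delta\le\sqrt2$, then $\beta_n(\alpha)\to\beta_*(\alpha,\Delta)$. Equality holds in (\ref{up}) for $\Delta=2z_*$ and $\alpha=e^{-z_*^2}/2$, so $K_*$ cannot be replaced by a smaller constant.
\end{theorem}

\begin{proof}
Let $h=J^{-1}G(G^TJ^{-1}G)^{-1}l$, so that $G^Th=l$ and $h^TJh=\Delta^2$. By the implicit function theorem, $H_{1,n}$ contains a point $\theta_n=\theta_0+n^{-1/2}h+o(n^{-1/2})$. Apply (\ref{necessary}) to the moments at $\theta_0$ and $\theta_n$, with
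\[
b=\mu(\theta_0)+(u/\Delta)\{\mu(\theta_n)-\mu(\theta_0)\}.
\]
Then $c_0(b)^n\to e^{u^2}$ and $c_1(b)^n\to e^{(\Delta-u)^2}$, which gives the first bound in (\ref{low}). For the second, apply Remark \ref{closure} and the Neyman--Pearson lemma to the normal laws with these means and covariance matrix $(1-\gamma)\Sigma(\theta_0)$, and let $\gamma\downarrow0$.

For the upper bounds, reduce each observation to
\[
X=\Delta^{-1}h^TD^T\Sigma(\theta_0)^{-1}\{Y-\mu(\theta_0)\}.
\]
Uniformly over (\ref{restricted}), its variance is $1+o(1)$. Taylor expansions of $\mu$ and $g$ show that its mean under the $j$th hypothesis is
\[
\Delta^{-1}l^T(G^TJ^{-1}G)^{-1}g(\theta)+O(n^{-2/3})=j\Delta n^{-1/2}+\varepsilon,\qquad \varepsilon=O(n^{-2/3}).
\]
Mix the law of $X$ with a point mass of weight $\eta=n^{-7/6}$ at $EX-\varepsilon/\eta$. The mean becomes exactly $j\Delta n^{-1/2}$, and the variance increases by at most $\varepsilon^2/\eta=o(1)$. The law of the sample changes by at most $n\eta=o(1)$ in total variation.

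Fix $\sigma>1$. By Remark \ref{closure}, any test between the scalar hypotheses with means $0$ and $\Delta n^{-1/2}$ and variance $\sigma^2$ keeps its error bounds in (\ref{restricted}), up to $o(1)$. We use such tests at a level $\alpha'<\alpha$. Theorem \ref{sharp} and (\ref{limit}) give (\ref{up}) on letting $\sigma\downarrow1$ and $\alpha'\uparrow\alpha$. If $\Delta\le\sqrt2$, Theorem \ref{exact} applies to the scalar problem, and (\ref{formula}) tends to $\beta_*(\alpha',\Delta/\sigma)$. The same passage to the limit gives $\limsup\beta_n(\alpha)\le\beta_*(\alpha,\Delta)$.

Finally, let $\Delta=2z_*$ and $\alpha=e^{-z_*^2}/2=K_*\bP(z_*)$. The right side of (\ref{up}) equals $\alpha$, and the choice $u=z_*$ shows that $\beta_*(\alpha,\Delta)\ge\alpha$.
\end{proof}

\begin{remark}
As $\Delta\to0$, the limiting minimax power is $\alpha+\alpha(1-\alpha)\Delta^2+O(\Delta^4)$. The Gaussian power is $\alpha+\varphi(z_\alpha)\Delta+O(\Delta^2)$. Thus no test can guarantee the linear term of the Gaussian local power function, even when the direction of the alternative is known.
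\end{remark}

\subsection{Minimax tests for univariate distributions}

Let $m=1$, with variances $\sigma_j^2$. The support points $y_-<y_+$ of $Q_0$ and $Q_1$ are the roots of the monic quadratic that has mean zero under both hypotheses. The basis is $\psi_+(y)=(y-y_-)/(y_+-y_-)$ and $\psi_-=1-\psi_+$, and $Q_j\{y_+\}=\psi_+(\mu_j)$.

Suppose that a test between $Q_0^n$ and $Q_1^n$ rejects when the number of observations at $y_+$ lies in a set $T$. For $k=0$, the test of Theorem \ref{pair} becomes
\begin{equation}\label{simple}
\phi=\frac{F^2}{F^2+(1-F)^2},\qquad
F=\sum_{t\in T}\,[s^t]\prod_{i=1}^n\{\psi_-(Y_i)+s\,\psi_+(Y_i)\},
\end{equation}
where $[s^t]$ extracts a coefficient. It is computed in $O(n^2)$ operations, and its worst-case errors are at most twice the binomial ones.

\subsubsection{Poisson moment model}

Let $\mu(\theta)=\sigma^2(\theta)=\theta$, and test $\theta_0$ against $\theta_1$. The points $y_\pm$ are the roots of $y^2-(\theta_0+\theta_1+1)y+\theta_0\theta_1$. The exact formula (\ref{formula}) holds, with $c_j(y)=1+(y-\theta_j)^2/\theta_j$, whenever
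\[
(2n-1)(\theta_1-\theta_0)^2\le4\min(\theta_0,\theta_1).
\]

\subsubsection{Exponential moment model}

Let $\mu(\theta)=\theta$ and $\sigma^2(\theta)=\theta^2$. The points $y_\pm$ are the roots of $y^2-2(\theta_0+\theta_1)y+2\theta_0\theta_1$. Formula (\ref{formula}) holds, with $c_j(y)=1+(y/\theta_j-1)^2$, whenever
\[
(2n-1)(\theta_1-\theta_0)^2\le4\min(\theta_0,\theta_1)^2.
\]

\section{Numerical illustration}

Our values in this section are evaluations of the preceding formulas. Table 1 compares the limiting minimax power with the Gaussian power.

\begin{center}
\begin{tabular}{|l|ccc|}
\hline
$\Delta$ & $0.5$ & $1$ & $\sqrt2$\\ \hline
Gaussian power $\Phi(\Delta-z_\alpha)$ & 0.126 & 0.260 & 0.409\\
Minimax power $1-\beta_*(\alpha,\Delta)$ & 0.063 & 0.121 & 0.242\\ \hline
\end{tabular}

\smallskip
{\small Table 1. Limiting powers at level $\alpha=0.05$.}
\end{center}

For level $0.05$ and power $0.80$, normal theory asks for $\Delta^2=6.18$. By (\ref{up}), $\Delta^2=7.65$ is asymptotically enough for every distribution in the model. A design based on the sub-Gaussian tail bound $e^{-z^2/2}$ needs $\Delta^2=18.0$.

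Felipe et al. (2023) simulate the test of $\theta_0=2$ against $\theta_1=1$ in the exponential model. For $n=40$ and uncontaminated data, their Gaussian Rao-type tests have empirical levels between $0.24$ and $0.64$ at the nominal level $0.05$. In this problem $y_\pm=3\pm\sqrt5$, $Q_0\{y_+\}=0.2764$ and $Q_1\{y_+\}=0.0528$. With $T=\{0,\dots,5\}$, the binomial errors are $0.0191$ and $0.0177$. Hence the test (\ref{simple}) has level below $0.04$ and power above $0.96$ for all distributions with the specified means and variances.

\section{Conclusions}

We have solved the Neyman--Pearson problem for two mean-covariance hypotheses exactly, in finite samples, when $\delta_0^2,\delta_1^2\le4/(2n-1)$. In this range the minimax errors are determined by distributions that share an atom. At any distance, an ordinary likelihood ratio test between two discrete laws gives the minimax errors within a factor $2$. For contiguous hypotheses, the Gaussian error probabilities can be guaranteed asymptotically up to the sharp factor $K_*=1.272\ldots$.

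Beyond the threshold we have not determined the whole region of attainable errors. The sharpness of the threshold is proved only in the conditional model, and formula (\ref{formula}) may hold on a larger range for independent observations. Alternatives of unknown direction, and contamination that violates the moment conditions, are not covered.

\section{Appendix}

\subsection{Appendix A (Proof of Proposition \ref{unimodal})}

The case $n=1$ is trivial, so let $n\ge2$. We first reduce the problem to one dimension, in the spirit of the analysis of mixture modes by Ray and Lindsay (2005).

By (\ref{stationary}), $w_0(b)$ and $w_1(b)$ are nonzero and point in opposite directions. Since $w_j(b)^T(b-\mu_j)>0$, both $w_0(b)^T(b-\mu_0)$ and $w_0(b)^T(\mu_1-b)$ are positive. Let $s$ be the multiple of $w_0(b)$ with $s^T(\mu_1-\mu_0)=1$, and put
\[
t(y)=s^T(y-\mu_0),\qquad t_*=t(b)\in(0,1),\qquad \gamma_j=(s^T\Sigma_js)^{-1}.
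\]
The Cauchy--Schwarz inequality gives $\gamma_j\le\delta_j^2$ and
\[
c_0(y)\ge1+\gamma_0t(y)^2,\qquad c_1(y)\ge1+\gamma_1\{1-t(y)\}^2 .
\]
Both are equalities at $y=b$, because $s$ is parallel to $\Sigma_j^{-1}(b-\mu_j)$. So the left side of (\ref{mode}) is at most $A(t(y))$, with equality at $b$, where
\[
A(t)=\frac{\lambda_0}{(1+\gamma_0t^2)^{n-1}}+\frac{\lambda_1}{\{1+\gamma_1(1-t)^2\}^{n-1}},\qquad \lambda_j=p_jc_j(b)^{n-1}.
\]
At $b$, the left side of (\ref{mode}) equals one and has zero gradient, by (\ref{stationary}). Hence $A(t_*)=1$ and $A'(t_*)=0$. It remains to show that $t_*$ maximizes $A$.

The function $A$ increases on $(-\infty,0]$ and decreases on $[1,\infty)$. On $(0,1)$, the sign of $-A'(t)$ is that of
\[
L(t)=\log\frac{\lambda_0\gamma_0\,t\,(1+\gamma_0t^2)^{-n}}{\lambda_1\gamma_1(1-t)\{1+\gamma_1(1-t)^2\}^{-n}} .
\]
We have $L'(t)=f_{\gamma_0}(t)+f_{\gamma_1}(1-t)$, where
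\[
f_\gamma(t)=\frac1t-\frac{2n\gamma t}{1+\gamma t^2}
\]
is decreasing in $\gamma$. Take $\gamma=4/(2n-1)\le4/3$. Since $x/(1+x^2)$ is concave on $[0,\sqrt3]$, the function $f_\gamma$ is convex on $(0,1)$. Therefore
\[
L'(t)\ge f_\gamma(t)+f_\gamma(1-t)\ge2f_\gamma(1/2)=2\left(2-\frac{n\gamma}{1+\gamma/4}\right)=0 .
\]
As $L(t_*)=0$, the function $A$ is nondecreasing up to $t_*$ and nonincreasing afterwards. This proves (\ref{mode}).

\subsection{Appendix B (Proof of Proposition \ref{normal})}

(a) The minimum is a Bayes risk, so
\begin{align*}
B_z(w)&=\int\min\big\{e^{(z+w)^2}\varphi(x+z),\ e^{(z-w)^2}\varphi(x-z)\big\}\,dx\\
&=e^{z^2/2+w^2}\int\varphi(x)e^{-z|x-2w|}\,dx\\
&=2e^{z^2/2-w^2}\int_0^\infty\varphi(y)e^{-zy}\cosh(2wy)\,dy .
\end{align*}
This is even in $w$, and equals $2e^{z^2}\bP(z)$ at $w=0$.

Let $I_k=\int_0^\infty y^k\varphi(y)e^{-zy}dy$ and $\rho_k=I_{k+2}/I_k$. Integration by parts gives $(k+1)I_k=I_{k+2}+zI_{k+1}$. Since $I_{k+1}^2\le I_kI_{k+2}$ and $z\le1/\sqrt2$, we get
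\[
k+1\le\rho_k+\sqrt{\rho_k/2},
\]
which forces $\rho_k\ge(k+1)/2$. Now
\[
B_z(w)=2e^{z^2/2}e^{-w^2}\sum_{i\ge0}d_iw^{2i},\qquad d_i=\frac{4^iI_{2i}}{(2i)!},
\]
and $(i+1)d_{i+1}/d_i=2\rho_{2i}/(2i+1)\ge1$. Hence the derivative of $B_z$ with respect to $w^2$ is nonnegative.

(b) By the Neyman--Pearson lemma and symmetry, we must minimize
\[
R(t)=\bP(z+t)^{1/2}+\bP(z-t)^{1/2},\qquad 0\le t\le\infty .
\]
With $f=\varphi^2/\bP$, the sign of $R'(t)$ is that of $L(t)=\log f(z-t)-\log f(z+t)$. In terms of the hazard rate $\zeta=\varphi/\bP$,
\[
L'(t)=4z-\zeta(z-t)-\zeta(z+t).
\]
The function $\zeta$ is convex on $\mathbb R$ (Sampford, 1953). So $L$ is concave on $[0,\infty)$, and $L(0)=0$. Once $L$ is negative it therefore stays negative, and the minimum of $R$ is attained at an endpoint. The endpoint values are $R(0)=2\bP(z)^{1/2}$ and $R(\infty)=1$.

\subsection{Appendix C (Proof of Theorem \ref{persist})}

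Let $k=\lfloor2/\delta^2\rfloor<n$ and $z=1/\sqrt2$. The upper bound follows from Theorem \ref{pair}, (\ref{limit}) and (\ref{kappa}), because $e^{-1/2}/\{2\bP(z)\}=1.2649\ldots$.

For the lower bound, let the first $n-k$ observations be normal, and let $x$ be half of their log-likelihood ratio. Its density is $e^{-v_n/2\mp x}\varphi_{v_n}(x)$ under $H_0$ and $H_1$ respectively. Here $\varphi_v$ is the $\mathcal N(0,v)$ density, and
\[
v_n=(n-k)\delta^2/4\longrightarrow v=\Delta^2/4-1/2>0 .
\]
Let $\bar x$ be $x$ truncated to $[-1,1]$, and put $b=\{(1+\bar x)\mu_0+(1-\bar x)\mu_1\}/2$. Given the first block, draw the last $k$ observations independently from the law in $\cP_j$ constructed in Proposition \ref{atoms}(a), with mass $(1-n^{-2})a_j(b)$ at $b$. The probability that they all equal $b$ tends to $e^{-(1-\bar x)^2/2}$ under $H_0$ and to $e^{-(1+\bar x)^2/2}$ under $H_1$.

The sum of the errors of any test is at least the integral of the smaller of the two likelihoods over this event. Fatou's lemma gives
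\[
\liminf_{n\to\infty}2\varepsilon_n\ge e^{-v/2}\int u\,\varphi_v,\qquad
u(x)=\begin{cases}e^{-(1+x^2)/2},&|x|\le1,\\ e^{-|x|},&|x|\ge1.\end{cases}
\]
The same decomposition of the limiting Gaussian experiment gives
\[
2\bP(\Delta/2)=e^{-v/2}\int u_G\,\varphi_v,\qquad
u_G(x)=\int\min\{e^{-x}\varphi(y+z),\,e^x\varphi(y-z)\}\,dy .
\]

The ratio $u_G/u$ is even. For $|x|\le1$ it equals $B_z(zx)$. For $x\ge1$ it equals $\int\min\{\varphi(y+z),e^{2x}\varphi(y-z)\}dy$, which increases with $x$. By Proposition \ref{normal}(a), $u/u_G$ is thus nonincreasing in $|x|$, and so is $\varphi_v$. Chebyshev's association inequality for the finite measure $u_G(x)dx$ yields
\[
\frac{\int u\,\varphi_v}{\int u_G\,\varphi_v}\ge\frac{\int u}{\int u_G}
=\frac{\sqrt{2\pi/e}\,\{2\Phi(1)-1\}+2/e}{2e^{-1/4}}=1.1387\ldots,
\]
where we used $u_G(x)=e^{-1/4}\int e^{-|x+zy|}\varphi(y)\,dy$. This proves the lower bound.

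\end{document}
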